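# UPPER BOUNDS BELOW THE GAUSSIAN VALUE FOR THE BEST RANK-ONE APPROXIMATION RATIO OF TENSOR SPACES WITH A SHORT MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi showed that the best rank-one approximation ratio of the space of real $r\times k\times n$ tensors, $r\le k\le n$, is at least $1/\sqrt{rk}$. When $r=o(n)$, Gaussian tensors exceed this bound asymptotically by the factor $1+\sqrt{k/n}$. We construct tensors which exceed it by a factor of at most $\sqrt{1+k/n+\varepsilon}$, provided that $n$ is large and $r\le n^{c(\varepsilon)}$. For square slices, this lowers the constant from $2$ to $\sqrt2+\varepsilon$. Under restrictions of the same type, we give upper bounds for higher order, biquadratic, and complex tensor spaces. We also show that real Gaussian $r\times n\times n$ tensors are not asymptotically extremal for any $r\le c\sqrt n$. We do not prove matching lower bounds.

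**Key words.** tensors, best rank-one approximation ratio, upper bounds, Hurwitz–Radon matrices, strong convergence

## 1. Introduction.

The best rank-one approximation ratio of a tensor space is the least possible quotient of the spectral norm and the Frobenius norm in that space. It was introduced by Qi [13], who used it to bound the convergence rate of the greedy rank-one update algorithm. It also measures how closely a bilinear map can imitate a sum-of-squares formula and, over the complex field, how entangled all the states of a subspace can be. For real $r\times k\times n$ tensors with $r\le k\le n$, Qi proved the lower bound $\mu=1/\sqrt{rk}$ and asked for the exact value.

How far can this lower bound be raised? Two kinds of examples set limits. The first kind is algebraic. Li, Nakatsukasa, Soma, and Uschmajew [9] showed that $\mu$ is attained exactly when an orthogonal tensor exists. For $k=n$, the Hurwitz–Radon theorem then forces $r\le 2\log_2n+2$. Pellegrino and Raposo [12] showed that $\mu$ is attained asymptotically, even by tensors with entries $\pm1$, when $\limsup r/\log_2n<2$.

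The second kind is random. Gaussian tensors show that $\mu$ has the correct order of magnitude [7], [9]. If $r=o(n)$ and $k\to\infty$, their quotient is $(1+\sqrt{k/n}+o(1))\mu$, since every unit combination of the slices has nearly the norm of a single Gaussian matrix. As far as we know, no smaller limiting constant has been obtained when $r/\log n\to\infty$ and $k$ is proportional to $n$. One might therefore expect Gaussian tensors to become extremal once $r$ is far beyond the Hurwitz–Radon range. We show that they do not, even when $r$ is a small power of $n$.

In the next section, we collect our tools. In section 3, we construct an operator of variance one and norm close to $\sqrt2$, together with a Gaussian matrix model for it. In section 4, we replace the factor $1+\sqrt{k/n}$ by $\sqrt{1+k/n+\varepsilon}$ for large $n$ and $r\le n^{c(\varepsilon)}$. In section 5, we treat biquadratic tensor spaces with one small dimension. In section 6, we consider $r\times n\times n$ tensors with $n$ large. We obtain the factor $1.97$ for $r\le c\sqrt n$ over the real field, and the factor $4\sqrt2/3+\varepsilon$ for $r\le n^{c(\varepsilon)}$ over the complex field. In both cases the Gaussian factor is $2$. Section 7 lists three open questions.

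## 2. General discussion.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\overline{\rm tr}$ for the trace of a square matrix divided by its order. Let $n_1\le\cdots\le n_m$ and $\mathbb V=\mathbb V(m;n_1,\dots,n_m)=\bigotimes_{j=1}^m\mathbb R^{n_j}$. For $\mathcal A\in\mathbb V$, let $\sigma(\mathcal A)$ be the maximum of $|\langle\mathcal A,x^{(1)}\otimes\cdots\otimes x^{(m)}\rangle|$ over unit vectors. By Theorem 3.1 of [13],

$$\mathrm{App}(\mathbb V)\equiv\min_{\mathcal A\ne\mathcal O}\frac{\sigma(\mathcal A)}{\|\mathcal A\|}\ \ge\ \mu\equiv\frac1{\sqrt{n_1\cdots n_{m-1}}}.\tag{2.1}$$

For matrices $A_1,\dots,A_r$, denote $A(x)=\sum_ix_iA_i$. The third order tensor with these slices satisfies

$$\sigma(\mathcal A)=\max_{\|x\|=1}\|A(x)\|_{\rm op},\qquad\|\mathcal A\|^2=\sum_i\|A_i\|^2.\tag{2.2}$$

Our slices will be independent copies of a Gaussian matrix with correlated entries. Let $Z=\sum_jg_jB_j$, where the $B_j$ are fixed matrices and the $g_j$ are independent real standard Gaussian variables. We say that $Z$ has *scale at most $s$* if $\|\sum_j\xi_jB_j\|_{\rm op}\le s\|\xi\|$ for all real $\xi$. We call $Z$ *circular* if $e^{i\theta}Z$ has the law of $Z$ for every real $\theta$.

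The following lemma is the net argument from Milman's proof of Dvoretzky's theorem [10]. See [1] for its use with spaces of matrices.

**LEMMA 2.1.** *Let $Z$ have scale at most $s$. Let $\mathcal K$ be a closed set of matrices of operator norm at most $\beta$, with $\mathbb P(Z\in\mathcal K)\ge1/2$. Suppose that $0<t\le1/2$ and*

$$r<\frac{t^2}{4s^2\ln(3/t)}.$$

*Then there are values $A_1,\dots,A_r$ of $Z$ such that, for every unit vector $x\in\mathbb R^r$, the matrix $A(x)$ is within $(2\beta+2)t$ of $\mathcal K$ in operator norm. If $Z$ is circular, the same holds for unit vectors $x\in\mathbb C^r$.*

*Proof.* Take independent copies $A_i$ of $Z$. For each unit vector $x$, $A(x)$ has the law of $Z$. The distance from $Z$ to $\mathcal K$ is an $s$-Lipschitz function of $(g_j)$ with median zero. Hence it exceeds $t$ with probability at most $e^{-t^2/(2s^2)}$.

The unit sphere has a $t$-net with at most $(3/t)^{2r}$ points. Thus, for some realization, the distance is at most $t$ at all points of the net. For this realization, $\sigma=\max_{\|x\|=1}\|A(x)\|_{\rm op}$ satisfies $\sigma\le\beta+t+t\sigma$, so $\sigma\le2\beta+1$. At an arbitrary unit vector, the distance is at most $t+t\sigma$. □

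We now describe the Gaussian matrices to be used, beginning with their limits. Let $\Gamma$ be a simple graph on a finite set $V$. Let $\mathcal M$ be the set of words in the alphabet $V$, where two words are identified if one is obtained from the other by repeatedly exchanging consecutive letters that are adjacent in $\Gamma$. On $\ell^2(\mathcal M)$, define isometries $l_ue_w=e_{uw}$. For $u\ne v$,

$$l_u^*l_v=\begin{cases}l_vl_u^*&\text{if $u,v$ are adjacent,}\\0&\text{otherwise.}\end{cases}\tag{2.3}$$

Put $s_u=l_u+l_u^*$ and $\varphi(T)=\langle Te_\emptyset,e_\emptyset\rangle$. The $s_u$ form the *$\Gamma$-independent semicircular family*, and $\varphi$ is a trace on the algebra which they generate [3], [16].

Let $F_u$, $u\in V$, be nonempty subsets of $\{1,\dots,L\}$, not necessarily distinct, such that $u$ and $v$ are adjacent exactly when $F_u\cap F_v=\emptyset$. On $(\mathbb C^M)^{\otimes L}$, let $G_u$ act as a matrix from the Gaussian unitary ensemble on the factors in $F_u$, and as the identity on the other factors. The $G_u$ are independent and normalized by $\mathbb EG_u^2=I$. Models of this kind were studied in [4]. For fixed complex $h\times h$ matrices $C_u$, put

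$$Z_M=\sum_uC_u\otimes G_u,\qquad z=\sum_uC_u\otimes s_u.$$

Let $d=\min_u|F_u|$. Since $G_u$ has scale at most $M^{-|F_u|/2}$, the matrix $Z_M$ has scale at most

$$M^{-d/2}\Big(\sum_u\|C_u\|_{\rm op}^2\Big)^{1/2}.\tag{2.4}$$

Chen, Garza-Vargas, and van Handel [5] proved that this tensor GUE model converges strongly. That is, as $M\to\infty$, the norm of every noncommutative polynomial in the $G_u$ converges in probability to the norm of the same polynomial in the $s_u$. Strong convergence automatically extends to matrix coefficients of fixed order. We need only the following case, which is the one deep result used in this paper.

**THEOREM 2.2** (see [5]). *For fixed sets $F_u$ and fixed matrices $C_u$, $\|Z_M\|_{\rm op}\to\|z\|_{\rm op}$ in probability as $M\to\infty$.*

**PROPOSITION 2.3.** *Suppose that $\sum_uC_u^*C_u=I$, and let $0<\varepsilon<1$. There are $c>0$ and $n_0$, depending on $\varepsilon$, $(F_u)$, and $(C_u)$, such that the following hold for $n\ge n_0$ and $r\le cn^{d/L}$.*

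(i) *If the $C_u$ are Hermitian, there are real symmetric $n\times n$ matrices $A_1,\dots,A_r$ such that, for all unit vectors $x\in\mathbb R^r$,*

$$\|A(x)\|_{\rm op}\le\|z\|_{\rm op}+\varepsilon,\qquad\|A(x)\|\ge(1-\varepsilon)\sqrt n.\tag{2.5}$$

(ii) *If the $Z_M$ are circular, there are complex $n\times n$ matrices satisfying (2.5) for all unit vectors $x\in\mathbb C^r$.*

*Proof.* The variable $(\overline{\rm tr}\,Z_M^*Z_M)^{1/2}$ has second moment one, and by (2.4) its Lipschitz constant tends to zero. So it tends to one in probability. Together with Theorem 2.2, this shows that $Z_M$ belongs to

$$\mathcal K=\{B:\ \|B\|_{\rm op}\le\|z\|_{\rm op}+\varepsilon/3,\ \ (\overline{\rm tr}\,B^*B)^{1/2}\ge1-\varepsilon/3\}$$

with probability tending to one. Apply Lemma 2.1 with $\beta=\|z\|_{\rm op}+1$ and $(2\beta+2)t=\varepsilon/3$. By (2.4), this is allowed for $r$ up to a constant multiple of $M^d$.

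In case (i), replace each Hermitian matrix $B$ by its *real form*

$$\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\\operatorname{Im}B&\operatorname{Re}B\end{pmatrix}.$$

This matrix is symmetric and has the eigenvalues of $B$ with doubled multiplicities.

The resulting matrices have order $2hM^L$ in case (i) and $hM^L$ in case (ii). Choose the largest $M$ for which this order is at most $n$. The order is then $(1-o(1))n$, and padding with zeros completes the proof. □

## 3. An operator of norm close to $\sqrt2$.

The $q$-Gaussian variables of Bożejko and Speicher [2] have variance one and norm $2/\sqrt{1-q}$, which tends to $\sqrt2$ as $q\downarrow-1$. Speicher [15] obtained their moments by choosing commutation relations at random, and Śniady [14] gave Gaussian matrix models for these moments. We borrow the idea of random relations, but we need to control the norm. For this we use the clique number of $\Gamma$, which plays a similar role in the Khintchine inequalities of [11].

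Let $\Gamma$ have $K$ vertices and clique number $\kappa$. Let $J$ be the $K\times K$ matrix of ones. Put $H_{uv}=0$ if $u,v$ are adjacent, and $H_{uv}=1$ otherwise. In particular, $H_{uu}=1$. Inequalities between self-adjoint operators refer to the positive semidefinite order.

**PROPOSITION 3.1.** *For every sufficiently small $\delta>0$, there are a graph on $K=\lceil\delta^{-5}\rceil$ vertices and a number $\lambda>0$ such that*

$$H\le\delta J+\lambda I,\qquad\lambda\kappa\le\delta K.\tag{3.1}$$

*Proof.* Join each pair of vertices independently with probability $1-\delta$. Then $H=\delta J+(1-\delta)I+W$, where $W$ is symmetric, has zero diagonal, and has independent, centered, bounded entries above the diagonal. With probability at least $3/4$, $\|W\|_{\rm op}\le C\sqrt K$ for an absolute constant $C$ [17, section 4.4]. Take $\lambda=1+C\sqrt K$.

For $j=\lceil4\delta^{-1}\ln K\rceil+1$, we have

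$$\mathbb P(\kappa\ge j)\le K^je^{-\delta j(j-1)/2}\le K^{-j}.$$

Hence some graph satisfies the first inequality of (3.1) and has $\kappa<j$. For this graph, $\lambda\kappa/K=O(\delta^{3/2}\ln(1/\delta))$, which is less than $\delta$ for small $\delta$. □

Fix such a graph. By (3.1),

$$\sum_{u,v}H_{uv}\le\delta K^2+\lambda K\le2\delta K^2.\tag{3.2}$$

Recall that there are $2j+1$ pairwise anticommuting Hermitian involutions of order $2^j$. Their real forms are symmetric and have order $2^{j+1}$. Choose such real matrices $\gamma_u$, $u\in V$, and define

$$X=\frac1{\sqrt K}\sum_u\gamma_u\otimes s_u.\tag{3.3}$$

**THEOREM 3.2.** *We have $\|X\|_{\rm op}^2\le2(1+\delta)/(1-\delta)$.*

*Proof.* Let $b_u=\gamma_u\otimes l_u$ and $a=K^{-1/2}\sum_ub_u$, so that $X=a+a^*$. We have $b_u^*b_u=I$. By (2.3), $b_u^*b_v=-b_vb_u^*$ for adjacent $u,v$, and $b_u^*b_v=0$ for all other $u\ne v$. Thus the terms belonging to adjacent pairs cancel in $S=a^*a+aa^*$, and

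$$S=I+\frac1K\sum_{u,v}H_{uv}b_vb_u^*.$$

If $(Q_{uv})$ is a real positive semidefinite matrix, then $\sum_{u,v}Q_{uv}b_vb_u^*\ge0$. Hence (3.1) gives

$$S\le I+\delta aa^*+\frac\lambda K\sum_ub_ub_u^*.$$

The operator $\sum_ul_ul_u^*$ is diagonal. Its entry at $w$ is the number of letters with which a representative of $w$ can begin. These letters form a clique, so $\sum_ub_ub_u^*\le\kappa I$. Since $aa^*\le S$, we obtain $(1-\delta)S\le(1+\delta)I$. Finally,

$$X^2\le X^2+(a-a^*)^*(a-a^*)=2S.$$

The conclusion follows. □

To obtain a matrix model, give each vertex $K$ tensor factors of its own, and give each pair of distinct nonadjacent vertices one common factor. This defines sets $F_u$ with

$$d\ge K,\qquad L\le\tfrac32K^2,\qquad\frac dL\ge\frac2{3K}.\tag{3.4}$$

Let $G=K^{-1/2}\sum_u\gamma_u\otimes G_u$. Although Theorem 3.2 allows eigenvalues near $\pm\sqrt2$, most eigenvalues of $G$ are near $\pm1$.

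**PROPOSITION 3.3.** *For every $M$, $\mathbb E\,\overline{\rm tr}(G^2-I)^2\le4\delta$.*

*Proof.* Let primes denote independent copies. Since $\mathbb EG^2=I$, Wick's formula gives $\mathbb EG^4=2I+\mathbb E\,GG'GG'$. Therefore

$$\mathbb E\,\overline{\rm tr}(G^2-I)^2=\frac1{K^2}\sum_{u,v}\Big[1+\overline{\rm tr}(\gamma_u\gamma_v\gamma_u\gamma_v)\,\mathbb E\,\overline{\rm tr}(G_uG_v'G_uG_v')\Big].$$

For adjacent $u,v$, the matrices $G_u,G_v'$ commute and $\gamma_u,\gamma_v$ anticommute, so the bracket vanishes. In all cases, the Cauchy–Schwarz inequality gives

$$|\mathbb E\,\overline{\rm tr}(G_uG_v'G_uG_v')|\le\mathbb E\,\overline{\rm tr}(G_u^2G_v'^2)=1,$$

so the bracket is at most $2$. Now use (3.2). □

**COROLLARY 3.4.** *For every $0<\varepsilon<1$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $r\le n^c$, there are real symmetric $n\times n$ matrices $A_1,\dots,A_r$ with*

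$$\|A(x)\|_{\rm op}\le\|x\|,\qquad\|A(x)\|^2\ge(1-\varepsilon)\frac n2\|x\|^2\qquad\text{for all }x\in\mathbb R^r.$$

*Proof.* Take $\delta$ small and apply Proposition 2.3(i), with a sufficiently small error, to $z=X$. By (3.4), all $r\le n^{1/(2K)}$ are allowed when $n$ is large. Use Theorem 3.2 and rescale the matrices. □

## 4. A general finite dimensional tensor space.

We now pass to rectangular slices. The eigenvalues of $G^2-I$ which are not small belong to a subspace of small relative dimension. Restriction to a random subspace of relative dimension $k/n$ reduces their effect by the factor $k/n$.

**THEOREM 4.1.** *For every $0<\varepsilon<1$, there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $1\le k\le n$, and $r\le n^c$, then there are real $n\times k$ matrices $A_1,\dots,A_r$ such that, for all unit vectors $x\in\mathbb R^r$ and $y\in\mathbb R^k$,*

$$\big|\,\|A(x)y\|^2-1\big|\le\frac kn+\varepsilon,\qquad\Big|\frac{\|A(x)\|^2}k-1\Big|\le\varepsilon.\tag{4.1}$$

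*Proof.* Let $\eta>0$ be small, and use the construction of section 3 with $\delta=\eta^4$. In this proof, the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed, uniformly in $k$.

Let $R$ be the real form of $G$. Choose the largest $M$ for which its order $N$ is at most $n$. Then $N=(1-o(1))n$. Put $k'=\min(k,N)$ and $Y=R^2-I$. By Theorems 2.2 and 3.2, Proposition 3.3, and Markov's inequality, we have

$$\|Y\|_{\rm op}\le1+5\delta,\qquad\overline{\rm tr}\,Y^2\le16\eta^4\tag{4.2}$$

with probability at least $3/4-o(1)$.

Fix $R$ satisfying (4.2). Let $\Pi$ be the spectral projection of $Y$ for the eigenvalues of absolute value greater than $\eta$. Its rank $e$ is at most $16\eta^2N$. For every $N\times k'$ matrix $U$ with orthonormal columns,

$$\|U^\top YU\|_{\rm op}\le\eta+(1+5\delta)\|\Pi U\|_{\rm op}^2.\tag{4.3}$$

Choose $U$ uniformly at random, independently of $R$. If $e>0$, orthogonal invariance shows that $\|\Pi U\|_{\rm op}$ has the law of $\|W_1(W^\top W)^{-1/2}\|_{\rm op}$. Here $W$ is an $N\times e$ standard Gaussian matrix, and $W_1$ consists of its first $k'$ rows. By [6, Theorem II.13], with probability at least $1-2\exp(-\eta^2N/2)$, the largest singular value of $W_1$ is at most $\sqrt{k'}+\sqrt e+\eta\sqrt N$ and the least singular value of $W$ is at least $\sqrt N-\sqrt e-\eta\sqrt N$. In that event,

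$$\|\Pi U\|_{\rm op}\le\frac{\sqrt{k'/N}+5\eta}{1-5\eta}.\tag{4.4}$$

If $e=0$, (4.4) is trivial. Moreover, with $|Y|=(Y^2)^{1/2}$,

$$\mathbb E_U|\overline{\rm tr}(U^\top YU)|\le\mathbb E_U\overline{\rm tr}(U^\top|Y|U)=\overline{\rm tr}|Y|\le4\eta^2.$$

Hence $|\overline{\rm tr}(U^\top YU)|\le40\eta^2$ with probability at least $9/10$.

Note that $(RU)^\top RU-I=U^\top YU$. It follows that, for an absolute constant $C$, the matrix $RU$ lies in

$$\mathcal K=\Big\{B:\ \|B^\top B-I\|_{\rm op}\le\frac{k'}N+C\eta,\ \ |\overline{\rm tr}(B^\top B)-1|\le C\eta\Big\}$$

with probability at least $3/4-1/10-o(1)$ over $R$ and $U$. For large $n$, we may therefore fix $U$ so that $\mathbb P_R(RU\in\mathcal K)\ge1/2$.

For this fixed $U$, $RU$ is a Gaussian matrix of scale at most $M^{-d/2}$. Apply Lemma 2.1 with $\beta=2$ and $t=\eta$. By (3.4), this is allowed for $r\le n^{1/(2K)}$ and large $n$. We obtain $N\times k'$ matrices such that, for every unit vector $x$,

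$$\|A(x)^\top A(x)-I\|_{\rm op}\le\frac{k'}N+O(\eta),\qquad\Big|\frac{\|A(x)\|^2}{k'}-1\Big|=O(\eta).$$

Add $n-N$ zero rows and $k-k'$ zero columns. Zero columns are needed only if $k'=N$, and then the first bound is at least one and remains valid. Since $k'/N=k/n+o(1)$ and $k'/k=1-o(1)$, we have (4.1) when $\eta$ is small enough. □

Theorem 4.1 gives approximate sum-of-squares formulas. Fix $0<\eta<1$, let $k$ be large, and let $r\le k^{c(\eta)}$. Taking $\varepsilon=\eta/2$, we see that $\|x\|^2\|y\|^2$ is, up to a factor $1\pm\eta$, a sum of $\lceil2k/\eta\rceil$ squares of bilinear forms on $\mathbb R^r\times\mathbb R^k$. With independent standard Gaussian forms, the number of squares needed is of order $k/\eta^2$.

The next theorem is our main result.

**THEOREM 4.2.** *For every $\varepsilon>0$, there are $c>0$ and $n_0$ such that, if $m\ge3$, $n_1\le\cdots\le n_m$, $n_m\ge n_0$, and $n_1\cdots n_{m-2}\le n_m^{\,c}$, then*

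$$\mu\le\mathrm{App}(\mathbb V(m;n_1,\dots,n_m))\le\mu\sqrt{1+\frac{n_{m-1}}{n_m}+\varepsilon}.$$

*Proof.* The first inequality is (2.1). Apply Theorem 4.1 with $r=n_1\cdots n_{m-2}$, $k=n_{m-1}$, $n=n_m$, and a small error $\varepsilon'$. Index the matrices by $(i_1,\dots,i_{m-2})$, and take their transposes as the slices of $\mathcal A$. A tensor product of $m-2$ unit vectors is a unit vector of $\mathbb R^r$. Hence

$$\sigma(\mathcal A)^2\le1+\frac kn+\varepsilon',\qquad\|\mathcal A\|^2\ge(1-\varepsilon')rk.$$

The second inequality follows. □

For square slices, we can join this bound continuously to the Hurwitz–Radon range.

**THEOREM 4.3.** *For every $\varepsilon>0$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $2\log_2n\le r\le n^c$,*

$$\mathrm{App}(\mathbb V(3;r,n,n))\le\frac{1+\varepsilon}{\sqrt{rn}}\sqrt{\frac{2r}{r+2\log_2n}}.$$

*Proof.* Let $\eta>0$ be small and $j=\lfloor(2-\eta)\log_2n\rfloor$. There are pairwise anticommuting real symmetric involutions $\gamma_0,\dots,\gamma_j$ of order $D\le4n^{1-\eta/2}$. Let $p=\lfloor n/D\rfloor$. For large $n$, we have $p\ge n^{\eta/3}$ and $Dp=(1-o(1))n$.

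If $c$ is small, Corollary 3.4 with error $\eta$ gives $r-j$ symmetric matrices $B_i$ of order $p$. For $x=(x',x'')\in\mathbb R^j\times\mathbb R^{r-j}$, put

$$A(x)=\sum_{i=1}^jx_i'\,\gamma_i\otimes I+\gamma_0\otimes B(x'').$$

Then $A(x)^2=\|x'\|^2I+I\otimes B(x'')^2\le\|x\|^2I$, while

$$\sum_i\|A_i\|^2\ge Dp\Big(j+(1-\eta)\frac{r-j}2\Big)\ge(1-\eta)Dp\,\frac{r+j}2.$$

Pad with zeros and use (2.2). □

**CONJECTURE 1.** *If $n\to\infty$, $r/\log n\to\infty$, and $\log r/\log n\to0$, then $\sqrt{rn}\,\mathrm{App}(\mathbb V(3;r,n,n))\to\sqrt2$.*

Theorem 4.2 proves the upper half of this conjecture.

## 5. A finite dimensional biquadratic tensor space.

Let $\mathbb B_{n,p}=\mathrm{Sym}^2(\mathbb R^n)\otimes\mathrm{Sym}^2(\mathbb R^p)$, where $2\le n\le p$. The ratio $\mathrm{App}(\mathbb B_{n,p})$ is defined as in (2.1), with $\sigma(\mathcal A)$ replaced by

$$\rho_B(\mathcal A)=\max_{\|x\|=\|y\|=1}|\langle\mathcal A,x\otimes x\otimes y\otimes y\rangle|.$$

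Theorem 5.1 of [13] places this ratio between $1/\sqrt{n^2p}$ and $1/\sqrt{np}$. When $n$ is at most a small power of $p$, the first of these bounds is correct within a factor $2+\varepsilon$.

**THEOREM 5.1.** *For every $\varepsilon>0$, there are $c>0$ and $p_0$ such that, for $p\ge p_0$ and $2\le n\le p^c$,*

$$\mathrm{App}(\mathbb B_{n,p})\le\frac{2+\varepsilon}{\sqrt{n(n+1)p}}.$$

*Proof.* Let $E_1,\dots,E_r$ be an orthonormal basis of $\mathrm{Sym}^2(\mathbb R^n)$, where $r=n(n+1)/2$. Take symmetric $p\times p$ matrices $A_i$ from Corollary 3.4 with a small error $\varepsilon'$, and let $\mathcal A=\sum_iE_i\otimes A_i$.

For a unit vector $x$, the coordinate vector $\xi$ of $xx^\top$ is a unit vector, and $\langle\mathcal A,x\otimes x\otimes y\otimes y\rangle=y^\top A(\xi)y$. Thus $\rho_B(\mathcal A)\le1$, while $\|\mathcal A\|^2\ge(1-\varepsilon')n(n+1)p/4$. □

## 6. Longer first modes and complex tensor spaces.

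Both results of this section use sums of free operators. The following estimate is of a known type; compare [8]. We include a short proof.

**LEMMA 6.1.** *Let $V$ be the disjoint union of $V_1$ and $V_2$, with no edge between them. For $i=1,2$, let $T_i=\sum_{u\in V_i}C_u\otimes s_u$, with Hermitian $C_u$. Suppose that $\omega_i>\|T_i\|_{\rm op}$ and*

$$(\mathrm{id}\otimes\varphi)\big((\omega_i-T_i)^{-1}\big)\le gI\qquad\text{for }i=1,2.$$

*Then $\|T_1+T_2\|_{\rm op}\le\omega_1+\omega_2-1/g$.*

*Proof.* Let $P_i$ be the projection onto the words which cannot begin with a letter of $V_i$, tensored with the identity. Every element of $\mathcal M$ is uniquely a word in $V_i$ followed by such a word, and $T_i$ acts only on the first part. Hence $P_i(\omega_i-T_i)^{-1}P_i\le gP_i$. This says that $\|(\omega_i-T_i)^{-1/2}P_i\|_{\rm op}^2\le g$, and so $P_i\le g(\omega_i-T_i)$.

No word can begin with letters of both sets, so $P_1+P_2\ge I$. Adding the two inequalities gives $T_1+T_2\le(\omega_1+\omega_2-1/g)I$. Finally, the unitary map $e_w\mapsto(-1)^{|w|}e_w$, where $|w|$ is the length of $w$, conjugates $T_1+T_2$ to its negative. □

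**THEOREM 6.2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $r\le c\sqrt n$,*

$$\mathrm{App}(\mathbb V(3;r,n,n))\le\frac{1.97}{\sqrt{rn}}.$$

*Proof.* Take $F_1=\{1\}$, $F_2=\{2\}$, and $F_0=\{1,2\}$. Then $d/L=1/2$, and the only edge joins $1$ and $2$. With anticommuting symmetric involutions $\gamma_1,\gamma_2$, put

$$T_1=\gamma_1\otimes s_1+\gamma_2\otimes s_2,\qquad T_2=\alpha I\otimes s_0,\qquad\alpha^2=5/2.$$

Then $T_1^2=I\otimes(s_1^2+s_2^2)\le8I$, where $s_1,s_2$ are commuting independent semicircular variables. Their even moments are the Catalan numbers. Hence the moments $m_j=\varphi((s_1^2+s_2^2)^j)$ for $j=0,\dots,5$ are $1,2,6,22,92,424$, and $m_{j+1}\le8m_j$ for all $j$. The odd moments of $T_1$ vanish. So $(\mathrm{id}\otimes\varphi)((3-T_1)^{-1})$ is the scalar

$$\sum_{j\ge0}\frac{m_j}{3^{2j+1}}\le\frac13+\frac2{3^3}+\frac6{3^5}+\frac{22}{3^7}+\frac{92}{3^9}+9\cdot\frac{424}{3^{11}}=\frac{9219}{19683}<0.47.$$

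Let $g=0.47$, $\omega_1=3$, and $\omega_2=1/g+\alpha^2g$. Since $\alpha g<1$, we have $\omega_2>2\alpha$, and the Cauchy transform of the semicircle law of variance $\alpha^2$ equals $g$ at $\omega_2$. By Lemma 6.1, $z=(T_1+T_2)/\sqrt{2+\alpha^2}$ satisfies

$$\|z\|_{\rm op}\le\frac{3+\alpha^2g}{\sqrt{2+\alpha^2}}=\frac{4.175}{\sqrt{4.5}}<1.969.$$

Apply Proposition 2.3(i) with a small fixed error, and use (2.2). □

For complex tensors, the spectral norm is defined with complex unit vectors. A uniformly random unit vector of $\mathbb C^n\otimes\mathbb C^n$, regarded as a matrix, has squared operator norm $(4+o(1))/n$. Random subspaces therefore cannot give a constant below $4$ in the next theorem.

**THEOREM 6.3.** *For every $\varepsilon>0$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $r\le n^c$, there is an $r$-dimensional complex space of $n\times n$ matrices on which*

$$\|A\|_{\rm op}^2\le\Big(\frac{32}9+\varepsilon\Big)\frac{\|A\|^2}n.$$

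*Consequently, $\mathrm{App}(\mathbb C^r\otimes\mathbb C^n\otimes\mathbb C^n)\le(4\sqrt2/3+\varepsilon)/\sqrt{rn}$ in this range.*

*Proof.* Take the graph of Proposition 3.1. Give each vertex $u$ a twin $u'$ with $F_{u'}=F_u$. Define $X$ by (3.3), and put

$$X'=K^{-1/2}\sum_u\gamma_u\otimes s_{u'},\qquad B=\frac{X+iX'}{\sqrt2},\qquad T=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}.$$

The proof of Theorem 3.2 applies to both $X$ and $X'$. Hence $\|T\|_{\rm op}\le2+O(\delta)$.

Let $\tau=\overline{\rm tr}\otimes\varphi$ and $|Q|_\tau=\tau(Q^*Q)^{1/2}$. From $s_us_ve_\emptyset=e_{uv}+\mathbf 1_{\{u=v\}}e_\emptyset$, we obtain

$$\tau(X^2)=\tau(X^2X'^2)=1,\qquad\tau(X^4)=2+q,\qquad\tau(XX'XX')=q,$$

where $q=-1+K^{-2}\sum_{u,v}H_{uv}$. The same formulas hold with $X$ and $X'$ exchanged. By (3.2), $X^2-I$, $X'^2-I$, and $XX'+X'X$ all have $\tau$-norm $O(\sqrt\delta)$. So do

$$B^*B+BB^*-2I=X^2+X'^2-2I\quad\text{and}\quad B^2=\tfrac12\big(X^2-X'^2+i(XX'+X'X)\big).$$

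Since $BB^*B-2B=B(B^*B+BB^*-2I)-B^2B^*$ and $\tau$ is a trace, it follows that

$$|T^3-2T|_\tau=O(\sqrt\delta).$$

Let $\omega=2+\delta^{1/4}$, so that $\|(\omega-T)^{-1}\|_{\rm op}=O(\delta^{-1/4})$ for small $\delta$. We have $\tau(T)=0$ and $\tau(T^2)=1$. The identity

$$\frac{\omega(\omega^2-2)}{\omega-t}=\omega^2-2+\omega t+t^2+\frac{t^3-2t}{\omega-t}$$

therefore gives

$$g\equiv\tau\big((\omega-T)^{-1}\big)=\frac{\omega^2-1}{\omega(\omega^2-2)}+O(\delta^{1/4})=\frac34+O(\delta^{1/4}).$$

A monomial in the semicircular operators has nonzero $\varphi$-value only if every letter occurs an even number of times. The corresponding product of the $\gamma_u$ is then $\pm I$. Thus $(\mathrm{id}\otimes\varphi)(T^j)$ vanishes for odd $j$ and is block diagonal with two scalar blocks for even $j$. These two scalars agree because $\tau$ is a trace. Hence $(\mathrm{id}\otimes\varphi)((\omega-T)^{-1})=gI$.

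Now take two copies of the whole graph, with no edges between them, and let $B_1,B_2$ be the corresponding copies of $B$. By Lemma 6.1, applied to the two copies of $T$, the operator $z=(B_1+B_2)/\sqrt2$ satisfies

$$\|z\|_{\rm op}\le\frac{2\omega-1/g}{\sqrt2}=\frac{4\sqrt2}3+O(\delta^{1/4}).$$

To obtain sets for this graph, apply the construction preceding (3.4) to the $2K$ unprimed vertices, and again give twins equal sets. Each $G_u+iG_{u'}$ is then a matrix with independent circular Gaussian entries, tensored with an identity. So $Z_M$ is circular. The coefficients of $z$ are $\gamma_u/(2\sqrt K)$ and $i\gamma_u/(2\sqrt K)$, and they satisfy $\sum C_u^*C_u=I$.

For small $\delta$, Proposition 2.3(ii) gives the required space, whose dimension is $r$ by (2.5). Taking an orthonormal basis of this space as the slices of a tensor gives the last assertion. □

## 7. Three open questions.

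1. Is Conjecture 1 true? In its range, we have shown only that all limit points of $\sqrt{rn}\,\mathrm{App}(\mathbb V(3;r,n,n))$ lie in $[1,\sqrt2]$.
2. Can the Gaussian constant $2$ be lowered when $r=n^\theta$ with $1/2<\theta<1$? Are Gaussian tensors asymptotically extremal in $\mathbb V(3;n,n,n)$? Our method needs two disjoint tensor factors and says nothing about these formats.
3. Can the tensors of Theorem 4.2 be constructed explicitly, or with entries $\pm1$ as in [12]?
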